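# The Price of Strong Noncontingency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan showed that a modal formula can be written with the strong noncontingency operator ▲ alone exactly when it is invariant under ▲-bisimulation. We ask how far this theorem can be improved, over the class of all Kripke models and with size measured on syntax trees. First, it has no polynomial version: some invariant formulas of size $O(k^3)$ have no ▲-equivalent of size below $2^k$. Second, it extends to pairs of formulas, but at a higher price. Two modal formulas without ▲-bisimilar models are always separated by a ▲-formula. For pairs of size $n$, the smallest separator has size $2^{\Theta(n^2)}$ in the worst case. For pairs of modal depth $d\ge2$, the depth needed in the worst case lies between $d(d-1)/2+1$ and $d(d+1)/2$, although definitions never need more than $d$. Separability is coNEXPTIME-complete, whereas definability is PSPACE-complete.

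## 1 Introduction

A proposition is strongly noncontingent when it has its truth value necessarily, whichever value that is. Prompted by Hintikka's analysis of verbs such as 'know whether', Fan [5] studied the language $\mathcal L(\blacktriangle)$, whose only modality expresses this notion. The same operator occurs in Humberstone's work on agreement [9]. A central result of [5] is that a formula of the standard modal language $\mathcal L(\Box)$ has an equivalent in $\mathcal L(\blacktriangle)$ if and only if it is invariant under ▲-bisimulation. The proof uses compactness. Our first question is how large the equivalent must be.

A second question comes from that proof, which works with the set of all $\mathcal L(\blacktriangle)$-consequences of a modal formula $\varphi$. This set is informative even when $\varphi$ is not invariant. For instance, neither $p\land\Box\neg p$ nor $p\land\Diamond\neg p\land\Diamond(p\land\Box\bot)$ is invariant, yet $\blacktriangle p\lor\blacktriangle(p\land\blacktriangle p)$ follows from the first and contradicts the second. We call such a formula a *separator*. A definition of $\varphi$ is just a separator of $\varphi$ from $\neg\varphi$.

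The only thing that ▲ fails to see is whether a world is accessible from itself. One might therefore expect separators to be about as simple as the formulas they separate. We show that they are not. The table gives our worst-case bounds, over all models, for inputs of size $n$ and modal depth $d\geq2$.

| | Definitions | Separators |
|---|---|---|
| Depth that suffices | $d$ | $d(d+1)/2$ |
| Depth that may be needed | $d$ | $d(d-1)/2+1$ |
| Size that suffices | $2^dn$ | $2^{O(nd)}$ |
| Size that may be needed | $2^{\lfloor d/5\rfloor}$, with $n=O(d^3)$ | $2^{\Omega(nd)}$, and in particular $2^{\Omega(n^2)}$ |
| Existence problem | PSPACE-complete | coNEXPTIME-complete |

The main results are the right-hand column and the lower bound on the size of definitions. The other entries are easy. The lower bound on the size of separators uses $O(n)$ variables, while the one on their depth uses a single variable.

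Sections 2 and 3 fix the languages and collect some facts on bisimulation. Section 4 treats definitions. Section 5 constructs separators, and Section 6 proves the lower bounds for them. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2 Language and Semantics

**Definition 1 (Languages).** The formulas of $\mathcal L(\Box)$ are built from $\top$ and propositional variables with $\neg,\land,\Box$. The language $\mathcal L(\blacktriangle)$ has ▲ in place of $\Box$. The *size* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. Its *depth* is the maximal nesting of modalities.

**Definition 2 (Semantics).** Let $\mathcal M=\langle S,R,V\rangle$ be a Kripke model. Put $R^+(s)=R(s)\cup\{s\}$, and let $\mathcal M^+=\langle S,R^+,V\rangle$ be the reflexive closure of $\mathcal M$. The modal clauses are:

- $s\vDash\Box\varphi$ iff $\varphi$ is true throughout $R(s)$;
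- $s\vDash\blacktriangle\varphi$ iff $\varphi$ has the same truth value throughout $R^+(s)$.

Thus $\blacktriangle\varphi$ is equivalent to $(\varphi\to\Box\varphi)\land(\neg\varphi\to\Box\neg\varphi)$. We call pointed models *points*, and place them in a disjoint union when convenient. A point *sees* its successors, and a *dead end* sees nothing.

In $\mathcal L(\blacktriangle)$ we abbreviate
$$\Box^+\varphi=\varphi\land\blacktriangle\varphi,\qquad \Diamond^+\varphi=\neg\Box^+\neg\varphi.$$
These are the box and diamond of $R^+$. In $\mathcal L(\Box)$, for propositional $c$, we abbreviate
$$[c]\varphi=\Box(c\to\varphi),\quad \langle c\rangle\varphi=\Diamond(c\land\varphi),\quad \Box^{\le0}\varphi=\varphi,\quad \Box^{\le j+1}\varphi=\varphi\land\Box\Box^{\le j}\varphi.$$

Sans serif letters denote *colours*. Each colour says that one particular member of a fixed finite list of reserved variables is true and the others are false. Hence a point has at most one colour. When we describe a model, variables not mentioned are false.

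**Definition 3 (Separator).** Let $\varphi,\psi\in\mathcal L(\Box)$. A *separator* for $\varphi,\psi$ is a formula $\chi\in\mathcal L(\blacktriangle)$ with $\vDash\varphi\to\chi$ and $\vDash\chi\to\neg\psi$. If there is one, the pair is *separable*. A *definition* of $\varphi$ is a separator for $\varphi,\neg\varphi$. If there is one, $\varphi$ is *definable*. The size of a pair is $|\varphi|+|\psi|$, and its depth is the larger of the two depths.

## 3 Bisimulation

**Definition 4 (▲-bisimulation [5]).** A nonempty relation $Z$ on a model is a *▲-bisimulation* if, whenever $sZt$:

- $s$ and $t$ agree on all variables;
- if $sRs'$ and not $sZs'$, then $s'Zt'$ for some $t'\in R(t)$;
- if $tRt'$ and not $tZt'$, then $s'Zt'$ for some $s'\in R(s)$.

We write $s\approx t$ if some ▲-bisimulation relates $s$ to $t$. A point *realizes* a formula if the formula is true at some point ▲-bisimilar to it.

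**Proposition 5.** *$s\approx t$ iff $s$ and $t$ are bisimilar, in the usual sense, in the reflexive closure.*

*Proof.* Let $Z$ be a ▲-bisimulation, and let $E$ be the equivalence relation it generates. If $sZt$, then $s,t$ agree on the variables, and $R^+(s),R^+(t)$ meet the same $E$-classes. Both properties pass from $Z$ to $E$, so $E$ is a bisimulation on the reflexive closure.

Conversely, let $Z$ be bisimilarity on the reflexive closure. Suppose that $sZt$ and $sRs'$, but not $sZs'$. There is $t'\in R^+(t)$ with $s'Zt'$, and $t'\ne t$ because $Z$ is an equivalence relation. The other clause is symmetric. ∎

In particular, $\approx$ is an equivalence relation that preserves $\mathcal L(\blacktriangle)$-formulas. Adding loops or unravelling does not change the $\approx$-class of a point.

The second part of the next lemma drives our lower bounds for separators. A formula of depth one can force two points to be fully ▲-bisimilar.

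**Lemma 6.** *Let $c$ be propositional, $s\approx t$, $sRs'$ and $s'\vDash c$.*

1. *If $s\nvDash c$, then $s'\approx t'$ for some $t'\in R(t)$.*
2. *If $t\vDash[c]\bot$, then $s'\approx s$.*

*Proof.* Choose $t'\in R^+(t)$ with $s'\approx t'$. Then $t'\vDash c$. In case 1 this gives $t'\neq t$, and in case 2 it gives $t'=t$. ∎

A formula *splits* a set of points if it is not constant on that set. We write $s\equiv_k t$ if $s,t$ agree on all $\mathcal L(\blacktriangle)$-formulas of depth at most $k$.

**Lemma 7.**

1. *Suppose the points of $X$ agree on all variables. An $\mathcal L(\blacktriangle)$-formula that splits $X$ has a subformula $\blacktriangle\eta$ such that $\blacktriangle\eta$ splits $X$ and $\eta$ does not.*
2. *Suppose $s,t$ agree on all variables, each member of $R(s)$ is $\equiv_k$ to a member of $R^+(t)$, and each member of $R(t)$ is $\equiv_k$ to a member of $R^+(s)$. Then $s\equiv_{k+1}t$.*

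*Proof.* For 1, take a minimal subformula that splits $X$. For 2, we have $s\equiv_0t$. If $j\le k$ and $s\equiv_jt$, then $R^+(s)$ and $R^+(t)$ meet the same $\equiv_j$-classes, so $s\equiv_{j+1}t$. ∎

## 4 Definability

### 4.1 Upper bounds and complexity

Let $\varphi^+$ result from $\varphi\in\mathcal L(\Box)$ by replacing $\Box$ with $\Box^+$ throughout. This is the translation used for reflexive models in [5]. By induction, $\mathcal M,s\vDash\varphi^+$ iff $\mathcal M^+,s\vDash\varphi$ (compare [8, Lemma 5.1]).

**Proposition 8.** *Let $\varphi\in\mathcal L(\Box)$ have size $n$ and depth $d$. Then $\varphi$ is definable iff passing from $\mathcal M$ to $\mathcal M^+$ never changes its truth value. In that case $\varphi^+$ is a definition, of depth $d$ and size at most $2^dn$. Definability is PSPACE-complete.*

*Proof.* The condition is necessary because $(\mathcal M,s)\approx(\mathcal M^+,s)$. It is sufficient because it says that $\vDash\varphi\leftrightarrow\varphi^+$. A symbol under $i$ boxes is copied $2^i$ times, and each copy of a box yields two symbols. This gives the size bound.

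Written with $\eta\land\Box\eta$ for $\Box^+\eta$, the formula $\varphi\leftrightarrow\varphi^+$ has $O(n)$ distinct subformulas. Ladner's algorithm for validity in K [13] works on sets of subformulas, so it runs in polynomial space on this formula.

For hardness we reduce from unsatisfiability in K, which is PSPACE-hard [13]. Given $\beta$, take a new variable $c$, replace every $\Box$ with $[c]$, and conjoin $\langle\neg c\rangle\Diamond\top$. If $\beta$ is unsatisfiable, so is the result, which is then definable. Otherwise, take a point satisfying $\beta$ in a model where $c$ holds everywhere, and let it see a new dead end where $c$ fails. The result is false at that point, but becomes true when a loop is put on the dead end. So it is not definable. ∎

Depth $d$ cannot be reduced, as $\Box^{\le d}p$ shows.

### 4.2 A lower bound

**Theorem 9.** *For every $k\ge1$ there is a definable formula $\Phi_k\in\mathcal L(\Box)$, in seven variables, of depth $5k$ and size $O(k^3)$, all of whose definitions have size at least $2^k$.*

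*Proof.* Put $\theta_0=p$. For $t$ divisible by 5, put
$$\begin{aligned}
\theta_{t+1}&=(\mathsf V\lor\mathsf W)\land[\mathsf U]\theta_t, &
\theta_{t+4}&=\mathsf Z\land[\mathsf X\lor\mathsf Y]\theta_{t+3},\\
\theta_{t+2}&=(\mathsf W\lor\mathsf X)\land\Diamond\theta_{t+1}, &
\theta_{t+5}&=\mathsf U\land\langle\mathsf Z\rangle\theta_{t+4},\\
\theta_{t+3}&=(\mathsf X\lor\mathsf Y)\land\Diamond\theta_{t+2},
\end{aligned}$$
$$\pi_{t+1}=(\mathsf W\land\theta_{t+1}\to\langle\mathsf V\rangle\theta_{t+1}),\qquad
\pi_{t+2}=(\mathsf X\land\theta_{t+2}\to\langle\mathsf W\rangle\theta_{t+2}).$$
All other $\pi_j$ are $\top$. Let
$$\Pi_k=\bigwedge_{j<5k}\Box^{\le 5k-1-j}\pi_j,\qquad \Phi_k=\Pi_k\land\theta_{5k}.$$
The depth and size are as stated. The conjunct $\Pi_k$ serves to make loops irrelevant to $\theta_{5k}$.

*Definability.* Suppose that $\Pi_k$ holds at $s$ in $\mathcal M$ or in $\mathcal M^+$. We show by induction on $j$ that $\theta_j$ has the same value in both models at all points within distance $5k-j$ of $s$. This is clear for $j=0$.

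Assume it for $j<5k$, and let $s'$ be within distance $5k-j-1$. A loop at $s'$ cannot witness the diamond of $\pi_j$ when its antecedent holds, because the two colours differ. So $\pi_j$ has the same value at $s'$ in both models, and is therefore true in both.

Only the added loop at $s'$ could change the value of $\theta_{j+1}$ there. We may assume that the first conjunct of $\theta_{j+1}$ holds at $s'$.

- If $j\equiv0,3,4\pmod5$, the colour in the modality excludes $s'$.
- If $j\equiv1,2\pmod5$, the loop matters only when $s'\vDash\theta_j$. Then $s'$ has colour $\mathsf W$ or $\mathsf X$, respectively, and $\pi_j$ supplies another successor satisfying $\theta_j$.

This completes the induction. It also shows that $\Pi_k$ holds at $s$ in both models. Hence $\Phi_k$ is definable by Proposition 8.

*The model.* There is one colourless dead end $o$. Every other point has the colour suggested by its name. Level 0 consists of dead ends $u_0,u_1$, with $p$ true at $u_1$. Each level $i=1,\dots,k$ is given by the following table, where $u_0',u_1'$ are the $\mathsf U$-points of level $i-1$, $b\in\{0,1\}$ and $a\in\{0,*,1\}$.

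| Point | Successors |
|---|---|
| $v_b$ | $u_b'$ |
| $w_b$ | $o,\ u_b',\ v_b$ |
| $w_*$ | $o,\ u_0',\ u_1',\ v_0,\ v_1$ |
| $x_a$ | $w_a$ |
| $y_a$ | $x_a,\ y_0,\ y_*,\ y_1$ |
| $z_0$ | $y_1,\ x_1,\ x_*,\ z_0,\dots,z_3$ |
| $z_1$ | $y_0,\ x_1,\ x_*,\ z_0,\dots,z_3$ |
| $z_2$ | $y_*,\ x_1,\ x_*,\ z_0,\dots,z_3$ |
| $z_3$ | $y_1,\ x_0,\ x_1,\ x_*,\ z_0,\dots,z_3$ |
| $u_0$ | $z_1,\ z_2,\ z_3$ |
| $u_1$ | $z_0,\ z_1,\ z_2,\ z_3$ |

All $\pi_j$ hold everywhere in this model. Indeed, a $\mathsf W$-point sees both $u_b'$ and $v_b$ for some $b$. If it satisfies $\theta_{t+1}$, then so does $v_b$. If $x_a\vDash\theta_{t+2}$, then $w_a\vDash\theta_{t+1}$, and so $w_a\vDash\theta_{t+2}$ by what we have just seen.

By induction on $i$, with $t=5(i-1)$, the truth sets of $\theta_{t+1},\dots,\theta_{t+5}$ within level $i$ are
$$\{v_1,w_1\},\quad\{w_1,w_*,x_1\},\quad\{x_1,x_*,y_1\},\quad\{z_0\},\quad\{u_1\}.$$
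So every definition of $\Phi_k$ splits $\{u_0,u_1\}$ at level $k$.

*Counting.* Let $L_i$ be the least size of an $\mathcal L(\blacktriangle)$-formula that splits $\{u_0,u_1\}$ at level $i$. It suffices to prove $L_i\ge2L_{i-1}$ for $i\ge1$.

By a *class* we mean $\{o\}$, $\{u'_0,u'_1\}$, or the set of points of one colour in level $i$. A formula of size below $L_{i-1}$ is constant on every class. For $\{u_0',u_1'\}$ this is the definition of $L_{i-1}$. For the other classes it follows by induction on the formula, since their members agree on the variables and see the same classes.

Say that a formula *singles out* a point if it has one value there and the opposite value on the rest of its class. We show by induction that a formula of size below $2L_{i-1}$

1. does not single out $w_*$;
2. does not single out both $y_1$ and $x_0$;
3. does not single out $z_0$;
4. does not split $\{u_0,u_1\}$.

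Atoms and negations are immediate. In a conjunction, one conjunct has size below $L_{i-1}$. So on each class the conjunction is constant or agrees with the other conjunct. Now consider $\blacktriangle\eta$, where $\eta$ satisfies 1–4.

For 1, suppose the value of $\eta$ at some $u'_b$ or $v_b$ differs from its value at $o$. Then $\blacktriangle\eta$ is false at both $w_b$ and $w_*$. Otherwise $\blacktriangle\eta$ agrees on the $\mathsf W$-class with $\eta$ or with $\neg\eta$.

For 2, suppose $\blacktriangle\eta$ singles out $y_1$ and $x_0$. It is true at some $y_a$, so $\eta$ is constant on the $\mathsf Y$-class. It follows that $\eta$ singles out $x_1$. Recall that $\blacktriangle\eta$ holds at $x_a$ iff $\eta$ agrees at $x_a$ and $w_a$. At $x_1,x_*$ the values of $\blacktriangle\eta$ agree and those of $\eta$ differ, so $\eta$ splits $\{w_1,w_*\}$. At $x_0,x_*$ it is the other way round, so $\eta$ splits $\{w_0,w_*\}$. This contradicts 1 for $\eta$.

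For 3, suppose $\blacktriangle\eta$ singles out $z_0$. Since $R^+(z_0)\subseteq R^+(z_3)$, it is true at $z_0$ and false at $z_1,z_2,z_3$. Hence $\eta$ has one value at $y_1,x_1,x_*$ and the other at $y_0,y_*,x_0$. This contradicts 2 for $\eta$.

For 4, we know that $\eta$ agrees at $u_0,u_1$. If $\blacktriangle\eta$ splits this pair, then $\eta$ singles out $z_0$. This contradicts 3 for $\eta$. ∎

On reflexive models, ▲ coincides with the ordinary noncontingency operator $\Delta$, and both are as expressive as $\Box$ [5]. That translation cannot be made subexponential.

**Corollary 10.** *The formula $\theta_{5k}$ has size $O(k)$, and every formula of $\mathcal L(\blacktriangle)$ or $\mathcal L(\Delta)$ equivalent to it on reflexive models has size at least $2^k$.*

*Proof.* In the model above, $\Pi_k$ holds everywhere. So $\theta_{5k}$ still splits the top pair $\{u_0,u_1\}$ in the reflexive closure, where $\mathcal L(\blacktriangle)$-formulas keep their values. ∎

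## 5 Separation: the construction

Fix a pair $\varphi,\psi$ of size $n$ and depth $d\ge1$. For $0\le h\le d$, let $\Sigma_h$ consist of the variables and formulas $\Box\beta$ that occur in the pair under exactly $d-h$ boxes. Then $\sum_h|\Sigma_h|\le n$, and $\Sigma_0$ contains only variables. If $\Box\beta\in\Sigma_h$, then $\beta$ is a Boolean combination of members of $\Sigma_{h-1}$.

**Definition 11 (Types).** A *type of height* $h$ is a conjunction containing exactly one of $\alpha,\neg\alpha$ for each $\alpha\in\Sigma_h$. Types of different heights are regarded as distinct. We write $\tau^0$ for the conjunction of the propositional literals of $\tau$.

For $\tau$ of height $h\geq1$, let $A(\tau)$ be the set of types of height $h-1$ that propositionally imply $\beta$ for every conjunct $\Box\beta$ of $\tau$. For each conjunct $\neg\Box\beta$ of $\tau$, the set of members of $A(\tau)$ that propositionally imply $\neg\beta$ is called a *demand* of $\tau$.

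A point satisfies a type $\tau$ of positive height iff it satisfies $\tau^0$, each successor satisfies a member of $A(\tau)$, and each demand contains a type true at some successor.

**Lemma 12.** *For every $r\le d$ there are formulas $\chi^r_\tau\in\mathcal L(\blacktriangle)$, one for each type $\tau$ of height at most $r$, such that:*

- *(a) $\vDash\tau\to\chi^r_\tau$;*
- *(b) for every point $s$, some one point realizes all $\tau$ with $s\vDash\chi^r_\tau$;*
- *(c) $\chi^r_\tau$ has depth at most $r(r+1)/2$ and size $2^{O(n(r+1))}$.*

*Proof.* Put $\chi^0_\tau=\tau$. Now let $r\geq1$. For a set $X$ of types of height below $r$, write $\chi_X=\bigvee_{\sigma\in X}\chi^{r-1}_\sigma$. Let $\Theta$ consist of the formulas $\chi_{A(\tau)}$, for $\tau$ of height $1,\dots,r$.

For $\theta\in\Theta\cup\{\top\}$, define $\rho_\theta(\tau)$ by recursion on height. At height 0 it is $\tau$. Otherwise
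$$\rho_\theta(\tau)=\tau^0\land\Box^+(\theta\to\chi_{A(\tau)})\land\bigwedge_{D\text{ a demand of }\tau}\Big(\Diamond^+(\theta\land\chi_D)\lor\bigvee_{\sigma\in D}\rho_\theta(\sigma)\Big).$$
Intuitively, $\theta$ selects the points to be kept as successors. A demand not met by these must be met by a ▲-bisimilar copy of the current point.

*Claim 1. For all $s$ and $\theta$, some one point realizes all $\tau$ with $s\vDash\rho_\theta(\tau)$.*

Let $T=\{t\in R^+(s):t\vDash\theta\}$. For $t\in T$, choose a point $u_t$ by (b) for $r-1$. Let $u$ be a new point that has the valuation of $s$ and sees exactly these $u_t$. We show by induction on height that $u$ works. Height 0 is clear.

Let $\tau$ have positive height, with $s\vDash\rho_\theta(\tau)$. Each $u_t$ realizes a member of $A(\tau)$. Each demand has a member realized by some $u_t$ or, by the induction hypothesis, by $u$. Choose a witnessing point for each of these facts. Let $x$ be a new point that has the valuation of $s$ and sees exactly the witnesses. Then $x\vDash\tau$. Every $u_t$ is ▲-bisimilar to a successor of $x$, and every successor of $x$ is ▲-bisimilar to a member of $R^+(u)$. So adding $(x,u)$ to $\approx$ gives a bisimulation on the reflexive closure. Hence $x\approx u$, which proves Claim 1.

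For $\theta\in\Theta$, put $E_\theta\eta=\Diamond^+(\neg\theta\land\eta)$ and
$$\mathrm{St}_\theta=\neg\theta\land\bigwedge_{h<r}\ \bigwedge_{\sigma\text{ of height }h}\neg E_\theta^{\,r-h-1}\big(E_\theta\rho_\theta(\sigma)\land\neg\rho_\theta(\sigma)\big).$$
This says that $\rho_\theta(\sigma)$ propagates backwards along short paths on which $\theta$ fails.

*Claim 2. $\vDash\tau\land\mathrm{St}_\theta\to\rho_\theta(\tau)$ for all $\tau$ of height at most $r$.*

Let $s\vDash\mathrm{St}_\theta$. Let $N_j$ be the set of endpoints of paths from $s$, of length at most $j$, on which $\theta$ fails throughout. Note that $s\in N_0$. We show by induction on $h\le r$ that if $x\in N_{r-h}$ satisfies a type $\tau$ of height $h$, then $x\vDash\rho_\theta(\tau)$. The case $h=0$ is trivial.

Let $h\ge1$. The point $x$ falsifies $\theta$, and its successors satisfy $\chi_{A(\tau)}$ by (a) for $r-1$. This gives the second conjunct. Given a demand $D$, take a successor $y$ of $x$ satisfying some $\sigma\in D$. If $y\vDash\theta$, then $x\vDash\Diamond^+(\theta\land\chi_D)$. Otherwise $y\in N_{r-h+1}$, so $y\vDash\rho_\theta(\sigma)$ and $x\vDash E_\theta\rho_\theta(\sigma)$. Since $\sigma$ has height $h-1$ and $x\in N_{r-h}$, the conjunct of $\mathrm{St}_\theta$ for $\sigma$ yields $x\vDash\rho_\theta(\sigma)$. This proves Claim 2.

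Now define
$$\chi^r_\tau=\bigwedge_{\theta\in\Theta}\big(\mathrm{St}_\theta\to\rho_\theta(\tau)\big)\land\Big(\rho_\top(\tau)\lor\bigvee_{\theta\in\Theta}\mathrm{St}_\theta\Big).$$

For (a), let $s\vDash\tau$. Claim 2 gives the first conjunct. At height 0 the second is trivial. Otherwise put $\theta=\chi_{A(\tau)}$, which holds at all successors of $s$. If $s\vDash\theta$, then $s\vDash\rho_\top(\tau)$. If not, $s$ is the only point of $R^+(s)$ that falsifies $\theta$. Then $s\vDash E_\theta\eta\leftrightarrow\eta$ for every $\eta$, and so $s\vDash\mathrm{St}_\theta$.

For (b), apply Claim 1 to some $\theta$ with $s\vDash\mathrm{St}_\theta$. If there is none, apply it to $\top$.

For (c), let $j=r(r-1)/2$. The formula $\rho_\theta(\sigma)$ has depth 0 at height 0, and at most $j+1$ otherwise. So the conjunct of $\mathrm{St}_\theta$ for $\sigma$ has depth at most $r+j$ if $h=0$, and at most $(r-h)+(j+1)\le r+j$ if $h\geq1$. Finally, $r+j=r(r+1)/2$.

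As for size, there are $2^{O(n)}$ types. A call of $\rho_\theta$ at height $h$ makes at most $|\Sigma_h|\,2^{|\Sigma_{h-1}|}$ calls at height $h-1$. Since $\sum_h|\Sigma_h|\le n$, the unfolded recursion has at most $4^n$ calls at each height. The new operators $\Box^+,\Diamond^+$ are nested at most $r\le n$ deep, and each doubles its argument. So passing from $r-1$ to $r$ multiplies the maximal size by $2^{O(n)}$. ∎

**Theorem 13 (Separation).** *For a pair $\varphi,\psi$ of size $n$ and depth $d\ge1$, the following are equivalent:*

1. *no point satisfying $\varphi$ is ▲-bisimilar to a point satisfying $\psi$;*
2. *the pair is separable;*
3. *the pair has a separator of depth at most $d(d+1)/2$ and size $2^{O(nd)}$.*

*Proof.* Only the step from 1 to 3 needs an argument. Let $\chi$ be the disjunction of the $\chi^d_\tau$ over the types $\tau$ of height $d$ that propositionally imply $\varphi$. By Lemma 12, $\vDash\varphi\to\chi$ and the bounds hold. Suppose $s\vDash\chi\land\psi$. Then $s\vDash\chi^d_\tau\land\chi^d_{\tau'}$, where $\tau$ implies $\varphi$ and $\tau'$ is the type of $s$ of height $d$, which implies $\psi$. By (b), one point realizes both $\varphi$ and $\psi$, contrary to 1. ∎

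For $\psi=\neg\varphi$, the equivalence of 1 and 2 is the characterization theorem of [5].

## 6 Separation: lower bounds

### 6.1 Depth

**Theorem 14.** *For every $d\ge2$ there is a separable pair of depth $d$, in one variable, all of whose separators have depth greater than $d(d-1)/2$.*

*Proof.* Let $c_r$ be $p$ for even $r$ and $\neg p$ for odd $r$. Put $\iota_r=c_r\land[c_r]\bot$ and
$$\alpha_2=p\land\Diamond\neg p\land\langle p\rangle\Box\bot,\qquad
\alpha_r=c_r\land\Diamond\alpha_{r-1}\land\langle c_r\rangle^{r-2}\Box\iota_{r-1}\quad(r\ge3).$$
The pair $\iota_r,\alpha_r$ has depth $r$.

We first show by induction that no point $a$ satisfying $\alpha_r$ realizes $\iota_r$. Suppose otherwise. For $r=2$, Lemma 6(2) makes $a$ ▲-bisimilar to a dead end. This contradicts Lemma 6(1), since $a\vDash p\land\Diamond\neg p$. For $r\ge3$, repeated use of Lemma 6(2) gives $x\approx a$ with $x\vDash\Box\iota_{r-1}$. By Lemma 6(1), a successor of $a$ satisfying $\alpha_{r-1}$ is ▲-bisimilar to a successor of $x$. This contradicts the induction hypothesis. By Theorem 13, the pairs are separable.

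It remains to find $a_r\vDash\alpha_r$ and $b_r\vDash\iota_r$ with $a_r\equiv_{r(r-1)/2}b_r$. Let $a_2,b_2$ satisfy $p$ and see a dead end where $p$ fails. Let $a_2$ also see a dead end where $p$ holds. Then $a_2\equiv_1b_2$.

For $r\ge3$, take new points $b_r,x_0,\dots,x_{r-2}$ satisfying $c_r$, with
$$R(b_r)=\{a_{r-1}\},\qquad R(x_0)=\{b_{r-1}\},\qquad R(x_i)=\{x_{i-1},a_{r-1}\}\quad(i\ge1).$$
Put $a_r=x_{r-2}$. Then $a_r\vDash\alpha_r$ and $b_r\vDash\iota_r$. If $a_{r-1}\equiv_kb_{r-1}$, then Lemma 7(2) gives $x_i\equiv_{k+i+1}b_r$ by induction on $i$. Hence $a_r\equiv_{k+r-1}b_r$, as required. ∎

The set of consequences used in the proof in [5] therefore cannot, in general, be replaced by a single formula.

**Corollary 15.** *The formula $p\land\Box\neg p$ has no strongest consequence in $\mathcal L(\blacktriangle)$.*

*Proof.* Such a consequence would be a separator for $\iota_d,\alpha_d$ for every even $d$. ∎

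### 6.2 Size

We need a way to store bits that $\Box$ can read and ▲ cannot. Take variables $\mu_1,\dots,\mu_m,p_1,\dots,p_m$, and put
$$h_j=\Diamond(\mu_j\land\Diamond\top),\qquad \mathrm{eq}=\bigwedge_{j=1}^m(h_j\leftrightarrow p_j),$$
$$\mathrm{keep}_c=\bigwedge_{j=1}^m\big((h_j\to[c]h_j)\land(\neg h_j\to[c]\neg h_j)\big).$$
The values of $p_1,\dots,p_m$ at a point form its *label*. The values of $h_1,\dots,h_m$ form its *hidden word*.

To *mark* a model in which all $\mu_j$ are false, add $m$ colourless dead ends, called markers. Make $\mu_j$ true at the $j$-th marker only, and let every old point see all markers.

**Fact 16.** *In the tree unravelling of a marked model, the nodes other than markers can be given arbitrary hidden words by adding loops. This changes no $\approx$-class. Nor does it change the value of any formula whose modalities are all of the form $[c]$ or $\langle c\rangle$, with $c$ a disjunction of colours.*

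Indeed, to make $h_j$ true at a node, put a loop on its $j$-th marker child.

**Theorem 17.** *For all $m,k\ge1$ there is a separable pair of size $O(m+k)$ and depth $3k+3$, all of whose separators have size at least $2^{mk}$. Hence the worst-case size of a smallest separator, over separable pairs of size at most $n$, is $2^{\Theta(n^2)}$.*

The pair will contain just one copy of a formula $\kappa$ of size $O(m)$. Lemma 6 makes this copy act at $k$ different levels of a model, and each level multiplies the size of a separator by $2^m$.

*Proof.* Take further variables $p,q$, and write $q^1=q$ and $q^0=\neg q$. Put
$$\begin{aligned}
\kappa={}&\mathrm{keep}_{\mathsf B}\land\mathrm{keep}_{\mathsf C}\land\langle\mathsf C\rangle\mathrm{eq}\land\bigwedge_{w\in\{0,1\}}\langle\mathsf B\rangle\Big(\mathrm{keep}_{\mathsf C}\land[\mathsf C]\big(\mathrm{eq}\to[\mathsf A](q^w\to[\mathsf A]\bot)\big)\Big),\\
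\beta_0={}&\neg p\land\langle\mathsf A\rangle p,\\
\beta_{i+1}={}&\langle\mathsf A\rangle\langle\mathsf B\rangle[\mathsf B]\bot\land[\mathsf B][\mathsf C]\langle\mathsf A\rangle\beta_i.
\end{aligned}$$
Write $G_c\eta=(\mathsf O\to\langle\mathsf O\rangle\top)\land[\mathsf O\lor c]\eta$. The pair is
$$\begin{aligned}
\varphi&=\mathsf O\land[\mathsf O]\bot\land\langle\mathsf A\rangle[\mathsf A]\bot,\\
\psi&=\mathsf O\land[\mathsf A]\beta_k\land(G_{\mathsf A}G_{\mathsf B}G_{\mathsf C})^{k-1}G_{\mathsf A}G_{\mathsf B}(\mathsf B\to\kappa).
\end{aligned}$$
Its size and depth are as stated.

*Separability.* Suppose that $s\vDash\psi$, $t\vDash\varphi$ and $s\approx t$. Call a path from $s$ *regular* if its colours after $s$ read $\mathsf A,\mathsf B,\mathsf C,\mathsf A,\mathsf B,\mathsf C,\dots$

*Claim 1. For $\ell<k$, the endpoint of a regular path of length $3\ell+2$ realizes $\kappa$.*

The first $3(k-1-\ell)$ operators $G_c$ provide a path of $\mathsf O$-points from $s$ to a point $s'$ satisfying $(G_{\mathsf A}G_{\mathsf B}G_{\mathsf C})^{\ell}G_{\mathsf A}G_{\mathsf B}(\mathsf B\to\kappa)$. Since $t\vDash[\mathsf O]\bot$, repeated use of Lemma 6(2) gives $s'\approx s$. By Lemma 6(1), the regular path has a pointwise ▲-bisimilar copy starting at $s'$. The endpoint of the copy satisfies $\kappa$.

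*Claim 2. For $0\le i\le k$, no endpoint of a regular path of length $3(k-i)+1$ both satisfies $\beta_i$ and realizes $[\mathsf A]\bot$.*

We use induction on $i$. Suppose that $a$ is such a point. By Lemma 6(2), all its $\mathsf A$-successors are ▲-bisimilar to it. For $i=0$ this contradicts $\beta_0$.

Let $i\ge1$. An $\mathsf A$-successor of $a$ sees a $\mathsf B$-point $f$ satisfying $[\mathsf B]\bot$. By Lemma 6(1), $a$ itself sees some $b\approx f$. Claim 1 gives $b'\approx b$ with $b'\vDash\kappa$. Let $v$ be the hidden word of $b'$. Then $b'$ has a $\mathsf C$-successor with label $v$, so $b$ has one too, say $z$. Since $a\vDash\beta_i$, the point $z$ has an $\mathsf A$-successor $y$ satisfying $\beta_{i-1}$. Choose $w$ with $y\vDash q^w$.

Let $e$ be the $\mathsf B$-successor of $b'$ that $\kappa$ provides for $w$. Since $b'\approx f$, Lemma 6(2) gives $e\approx b$. By Lemma 6(1) there is a path $eRz'Ry'$ with $z'\approx z$ and $y'\approx y$. Both the label and the hidden word of $z'$ are $v$. Therefore $y'\vDash[\mathsf A]\bot$, and $y$ contradicts the induction hypothesis. This proves Claim 2.

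Now $t$ has an $\mathsf A$-successor satisfying $[\mathsf A]\bot$. The matching successor of $s$ satisfies $\beta_k$, contrary to Claim 2. So the pair is separable by Theorem 13.

*The model.* Below, $v$ ranges over $\{0,1\}^m$ and $w$ over $\{0,1\}$. Every level $i=0,\dots,k$ has $\mathsf A$-points $a^i_w,\bar a^i_w,g^i_w$ satisfying $q^w$. At level 0 the only arrows go from $a^0_w$ to $g^0_w$, and $p$ holds at the points $g^0_w$. Each level $i\ge1$ is given by the table, where we omit the superscript $i$.

| Point | Colour | Successors |
|---|---|---|
| $z_{v,w}$, with label $v$ | $\mathsf C$ | $a^{i-1}_w,\ \bar a^{i-1}_{1-w}$ |
| $f$ | $\mathsf B$ | all $z$ of level $i$ |
| $e_{v,w}$ | $\mathsf B$ | all $z$ of level $i$ except $z_{v,w}$ |
| $b_v$ | $\mathsf B$ | all $z$ of level $i$, and $e_{v,0},\ e_{v,1}$ |
| $\bar a_w$ | $\mathsf A$ | all $b_v$ |
| $a_w$ | $\mathsf A$ | all $b_v$, and $g_w$ |
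| $g_w$ | $\mathsf A$ | all $b_v$, and $f$ |

Add two $\mathsf O$-points: $s$, which sees itself and $a^k_0$, and $t$, which sees $\bar a^k_0$. Then mark the model.

Clearly $t\vDash\varphi$, and $a^i_w\vDash\beta_i$ by induction. To see that $s$ realizes $\psi$, unravel from $s$ and use Fact 16. Give the hidden word $v$ to each copy of $b_v$, to its $\mathsf B$-children, and to the $\mathsf C$-children of all these nodes. Then each copy of $b_v$ satisfies $\kappa$, with $e_{v,w}$ as the witness for $w$. Indeed, the only $\mathsf C$-successor of $e_{v,w}$ with label $v$ is $z_{v,1-w}$, whose only $\mathsf A$-successor satisfying $q^w$ is $\bar a_w^{i-1}$.

A path followed by the operators $G_c$ stays at $s$ for some time and then becomes regular. So it never visits a point $g_w$, and all its $\mathsf B$-points are of the form $b_v$. Thus $\psi$ holds at the root of the modified unravelling. Consequently every separator splits $\{s,t\}$ in the marked model, where we work from now on.

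*Counting.* Let $L_i$ be the least size of an $\mathcal L(\blacktriangle)$-formula that splits $\{a^i_w,\bar a^i_w,g^i_w\}$ for some $w$. By Lemma 7(1), a formula splitting $\{s,t\}$ has a subformula splitting $\{a^k_0,\bar a^k_0\}$. So it suffices to prove $L_i\ge2^mL_{i-1}$ for $i\ge1$. We do this in three steps.

(i) *A formula splitting $\{z_{v,0},z_{v,1}\}$ has size at least $L_{i-1}$.* Take $\blacktriangle\eta$ as in Lemma 7(1). If $\eta$ split neither of the pairs $\{a_w^{i-1},\bar a_w^{i-1}\}$, it would take the same set of values on $R^+(z_{v,0})$ as on $R^+(z_{v,1})$. Then $\blacktriangle\eta$ would not split $\{z_{v,0},z_{v,1}\}$.

(ii) *Let $I(\xi)$ be the set of $v$ such that $\xi$ splits $\{f,b_v,e_{v,0},e_{v,1}\}$. Then $|\xi|\ge|I(\xi)|\,L_{i-1}$.* We use induction on $\xi$. For atoms, $I$ is empty. For a Boolean compound, $I$ is contained in the union of the sets for its arguments. Consider $\blacktriangle\eta$, and let $Q$ be the set of $\mathsf C$-points of level $i$.

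If $\eta$ is constant on $Q$ and $v\notin I(\eta)$, then $\eta$ takes the same set of values on $R^+(x)$ for all four points $x$. Hence in this case $I(\blacktriangle\eta)\subseteq I(\eta)$.

If $\eta$ splits $Q$, then $\blacktriangle\eta$ is false at $f$ and at every $b_v$. So $v\in I(\blacktriangle\eta)$ requires it to be true at some $e_{v,w}$. Then $\eta$ has one value at $z_{v,w}$ and the other on the rest of $Q$. As $|Q|\ge4$, this happens for at most one $v$. When it does, (i) gives $|\eta|\ge L_{i-1}$.

(iii) *A formula splitting $\{a_w,\bar a_w,g_w\}$ has size at least $2^mL_{i-1}$.* Take $\blacktriangle\eta$ as in Lemma 7(1). Since $\eta$ is constant on the triple, it takes the same values on $R^+(a_w)$ as on $R^+(\bar a_w)$. On $R^+(g_w)$ it takes these values and its value at $f$. So $\blacktriangle\eta$ is true at $a_w$ and false at $g_w$. Thus $\eta$ splits $\{f,b_v\}$ for every $v$, and (ii) applies.

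This proves the bound $2^{mk}$. For the last assertion, take $m=k$, and use Theorem 13 for the upper bound. ∎

For $m\ge k$ the bound has the form $2^{\Omega(nd)}$, so it also matches Theorem 13 when the depth is much smaller than the size.

### 6.3 Complexity

**Theorem 18.** *Separability of pairs of $\mathcal L(\Box)$-formulas is coNEXPTIME-complete.*

*Proof.* The formula $\chi$ in the proof of Theorem 13 can be written down in exponential time. That proof shows that the pair is inseparable iff $\chi\land\psi$ is satisfiable. This formula has size $2^{O(n^2)}$ and depth $O(n^2)$. Unravel a model up to that depth, keeping at each node one witness for each false modal subformula. This gives a model of size $2^{O(n^4)}$, which can be guessed and checked.

For hardness we use the following problem. The input consists of $\ell\le m$ and a propositional formula $\gamma(\bar x,\bar y)$ in two blocks of $m$ variables. A *solution* is a set $F\subseteq\{0,1\}^m$ such that every binary word of length $\ell$ is a prefix of a member of $F$, and $\gamma(v,v')$ holds for all $v,v'\in F$.

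The existence of a solution is NEXPTIME-hard. Indeed, it is NEXPTIME-hard to decide, given a domino system and a word of $j$ tiles, whether the $2^j\times2^j$ torus has a tiling that begins with that word [3, Section 6.1]. Let the first $\ell=2j$ bits name a position and the remaining bits a tile. Legal tile codes, uniqueness at each position, matching of neighbours and the initial word are then expressed by a formula $\gamma$ of polynomial size.

Given an input, put $\varphi=\mathsf O\land[\mathsf O]\bot$ and
$$\begin{aligned}
\psi=\mathsf O&\land\bigwedge_{j=1}^{\ell}[\mathsf O]^{j-1}\big(\langle\mathsf O\rangle[\mathsf O]^{\ell-j}h_j\land\langle\mathsf O\rangle[\mathsf O]^{\ell-j}\neg h_j\big)\\
&\land[\mathsf O]^\ell\big(\mathrm{keep}_{\mathsf C}\land\langle\mathsf C\rangle\mathrm{eq}\land[\mathsf C]\gamma(h_1,\dots,h_m,p_1,\dots,p_m)\big).
\end{aligned}$$

Suppose $s\vDash\psi$ and $s$ realizes $\varphi$. Let $F$ be the set of hidden words at the endpoints of $\mathsf O$-paths of length $\ell$ from $s$. Every prefix of length $\ell$ occurs. By Lemma 6(2), all these endpoints are ▲-bisimilar. An endpoint with hidden word $v'$ sees a $\mathsf C$-point with label $v'$. By Lemma 6(1), so does an endpoint with hidden word $v$, whence $\gamma(v,v')$. Thus $F$ is a solution.

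Conversely, let $F$ be a solution. Take one $\mathsf C$-point with label $v$ for each $v\in F$, and three $\mathsf O$-points $t,s_0,s_1$ that see all of them. Let each of $s_0,s_1$ also see both $s_0$ and $s_1$. Mark the model. Then $t\vDash\varphi$ and $s_0\approx t$. In the unravelling from $s_0$, the $\mathsf O$-nodes at depth $\ell$ are indexed by $\{0,1\}^\ell$. Give each of them, and its $\mathsf C$-children, a common hidden word from $F$ that extends its index. The root then satisfies $\psi$.

By Theorem 13, there is a solution iff the pair is inseparable. ∎

## 7 The related work

The operator ▲, its bisimulation and the characterization theorem are taken from Fan [5]. The parallel theorem for the essence operator, $\circ\varphi=\varphi\to\Box\varphi$, is in [6]. Insensitivity to loops goes back to Marcos's mirror reduction [14], and was developed by Gilbert and Venturi [8]. Proposition 5 and the first part of Proposition 8 are simple consequences of these ideas.

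Since $\circ\varphi$ is equivalent to $\varphi\to\blacktriangle\varphi$, and $\blacktriangle\varphi$ to $\circ\varphi\land\circ\neg\varphi$, the two operators express the same properties at each depth. Our results on depth and complexity therefore hold for $\circ$ as well. We do not claim this for the lower bounds on size. We know of no earlier lower bounds on definitions or separators of modal formulas in either language.

The closest work on separation is by Kuijer, Tan, Wolter and Zakharyaschev [12]. For graded modal logic and its fragment $\mathcal L(\Box)$, they prove that definability is PSPACE-complete and separability is coNEXPTIME-complete. We find the same gap inside $\mathcal L(\Box)$. Several of our tools have precedents in [12] and in the work of Artale et al. [1]:

- the bisimulation criterion for separability;
- the use of sets of types realized in one bisimilarity class;
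- forcing many points into one class, there by nominals or counting;
- encoding hidden variables by formulas that the weaker language cannot read [12, Lemma 5].

In particular, the equivalence of 1 and 2 in Theorem 13 also follows by a standard compactness argument. The new part is the bound in 3.

On the size of separators, Jung and Kołodziejski [10] obtain doubly exponential bounds for modal separators of fixpoint formulas. Jung, Kołodziejski and Wolter [11] obtain tight doubly and triply exponential bounds for interpolants in hybrid logics. Those results concern extensions of basic modal logic. Theorems 14 and 17 show that quadratic depth and size beyond $2^{O(n)}$ already arise for basic modal formulas, once loops are forgotten.

Van Ditmarsch, Fan, van der Hoek and Iliev [4] proved that contingency logic can be exponentially more succinct than $\mathcal L(\Box)$. Berkholz, Kuske and Schwarz [2] proved the corresponding result for modal logic with bi-implication. In both cases the lower bound is for $\mathcal L(\Box)$. Corollary 10 goes in the opposite direction, with a lower bound for the nonmonotone operator. Theorem 9 adds the requirement that the short formula be invariant over all models. For earlier lower bounds on formulas that distinguish points of a finite model, see Figueira and Gorín [7] and Wißmann, Milius and Schröder [15]. Our counting by levels follows the same general pattern.

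## 8 Conclusion and future work

We have shown that the characterization of strong noncontingency within modal logic admits no polynomial translation. Its extension to pairs costs size $2^{\Theta(n^2)}$ and depth $d^2/2+O(d)$ in the worst case, and it raises the existence problem from PSPACE-complete to coNEXPTIME-complete.

Two gaps remain. Measured by $n$ alone, the worst-case size of definitions lies between $2^{\Omega(n^{1/3})}$ and $2^{O(n)}$. The loss comes from the conjunct $\Pi_k$ that enforces invariance, and we do not know whether it can be avoided. Also, our two bounds on the depth of separators differ by $d-1$.

One can ask the same questions over the other frame classes of [5]. The transitive case is of particular interest, because the points built in Lemma 12 need not generate transitive models.
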